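# Where the Regret Tails Cross: The Sharp Impact of Model Misspecification in Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model used for stochastic optimization can be fitted by maximum likelihood (estimate-then-optimize, ETO) or by minimizing the empirical cost of its decisions (integrated estimation-optimization, IEO). Existing finite-sample comparisons of their regret tails have additive errors of order at least $n^{-1/2}$, which usually exceed both tails. We prove multiplicative comparisons that determine which tail is smaller. When ETO has the smaller worst-direction variance, the ordering switches at excess regret about $\Gamma\delta$, where $\delta$ measures misspecification and $\Gamma$ is explicit. Under the moment conditions of earlier work, the additive error at excess regret $u$ drops to the optimal order $n^{-8}u^{-9/2}$. Under an exponential moment condition, it disappears for all $\delta$ and $u$ below fixed constants. The switch is then located at a threshold independent of $n$, up to a window of optimal width $\log(2+n\delta)/n$. We also show that ETO keeps its advantage at large thresholds in exponential families, but can lose it in other models, even well-specified ones.

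## 1 INTRODUCTION

Many decisions are made by fitting a parametric distribution to data and then optimizing expected cost under the fitted model. Estimate-then-optimize (ETO) fits by maximum likelihood. Integrated estimation-optimization (IEO) picks the parameter whose decision has the lowest empirical cost. Elmachtoub et al. (2023) showed that the asymptotic regret of ETO is stochastically smaller in well-specified models, and that the ordering reverses under misspecification.

Two later works study the transition. Elmachtoub, Lam, Lan and Zhang (2025), henceforth ELLZ, bound the difference of the two regret tails in finite samples (their Theorems 4 and 5). Their errors are additive and of order at least $n^{-1/2}$, so the bounds cannot give the sign of the difference once both tails are small. Better Berry–Esseen inequalities, such as those of Cai et al. (2026), are also additive and do not remove this obstacle. Lan et al. (2025) derive limit laws when the misspecification shrinks with $n$. In the balanced regime they find a bias-variance tradeoff with no universal ordering.

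Our goal is to determine the ordering at each threshold, uniformly in the sample size and the misspecification. We strengthen the comparison theorems of ELLZ in three steps. Theorem 1 uses their moment conditions and gives a multiplicative comparison, with the sharp threshold and an optimal remainder of order at most $n^{-7/2}$. Theorem 2 adds an exponential moment, removes the remainder, and identifies an exact crossover. Theorem 3 extends the comparison to large thresholds in exponential families. The threshold in ELLZ turns out not to be the crossover: above it, ETO's tail can still be exponentially heavier than IEO's.

Our methods come from the large deviation theory of estimators. Change-of-measure lower bounds go back to Bahadur (1960). Kester and Kallenberg (1986) proved that maximum likelihood has the optimal exponent in exponential families with a convex parameter space, and studied the failure of this optimality in other models. The rate function we use for M-estimators is classical (Jensen and Wood, 1998; Arcones, 2006). Inglot and Kallenberg (2003) studied moderate deviations near a model. Our contribution is the crossover theory for the two regrets, together with the uniform finite-sample estimates it requires. These estimates need neither a convex loss nor a density for the loss gradient.

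## 2 SETUP AND PRELIMINARIES

Let $z_1,\dots,z_n$ be i.i.d. from $P$. For a cost $\mathsf c(w,z)$, put $v_0(w)=\mathbb E_P\mathsf c(w,z)$ and define the regret $R(w)=v_0(w)-\min v_0$. The model is $\{P_\theta:\theta\in\Theta\subset\mathbb R^q\}$, with densities $p_\theta$. The decision $w_\theta$ minimizes $\mathbb E_{P_\theta}\mathsf c(w,z)$.

### 2.1 Data-Driven Optimization Approaches

We index ETO and IEO by $a\in\{E,I\}$. Their losses are
$$m^E(\theta,z)=-\log p_\theta(z),\qquad m^I(\theta,z)=\mathsf c(w_\theta,z).$$
Let $M^a$ and $M^a_n$ be the population and empirical means of $m^a$, with minimizers $\theta^a$ and $\hat\theta^a$ over $\Theta$. As in ELLZ, we take the criteria to be finite and the minimizers to exist and be measurable. Define
$$f(\theta)=R(w_\theta)-R(w_{\theta^I}),\qquad \delta=f(\theta^E),$$
$$T^a(u)=\mathbb P\big(f(\hat\theta^a)\ge u\big),\qquad \mathcal D(u)=T^E(u)-T^I(u).$$
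These are the $\delta$ and $\mathcal D$ of ELLZ, at the regret threshold $t=R(w_{\theta^I})+u$. Positive $\mathcal D$ favors IEO.

**Assumption 1 (Regularity).** The set $\Theta$ is convex, has diameter at most $L$, and contains the balls of radius $\mu>0$ around $\theta^E$ and $\theta^I$. Each $m^a(\cdot,z)$ is twice continuously differentiable. There are functions $K_1,K_2\ge0$ with $\|K_1\|_{L^9(P)},\|K_2\|_{L^4(P)}\le L$ such that, whenever $\theta=\theta^a+h\in\Theta$,
$$M^a(\theta)-M^a(\theta^a)\ge\mu|h|^2,\qquad |m^a(\theta,z)-m^a(\theta^a,z)|\le K_1(z)|h|,$$
$$\|\nabla^2m^a(\theta^a,z)\|\le K_2(z),\qquad \|\nabla^2m^a(\theta,z)-\nabla^2m^a(\theta^a,z)\|\le K_2(z)|h|.$$
Finally, $W^a:=\operatorname{var}_P\nabla m^a(\theta^a,z)\ge\mu\,\mathrm{Id}$.

These conditions are among the hypotheses of ELLZ's Theorems 4 and 5, except that we also allow $\Theta$ to be closed. The next condition is used only where stated.

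**Assumption 2 (Exponential moment).** $\mathbb E_P\exp((K_1+K_2)/L)\le2$.

Put $V^a=\nabla^2M^a(\theta^a)$ and $\Sigma^a=(V^a)^{-1}W^a(V^a)^{-1}$. The change of variables $\theta\mapsto(V^I)^{1/2}(\theta-\theta^I)$ preserves both assumptions, up to their constants. We therefore work in coordinates where
$$\theta^I=0,\qquad V^I=\mathrm{Id}.$$
In these coordinates, set $\beta=\theta^E$ and $\sigma_a^2=\lambda_{\max}(\Sigma^a)$. Thus $\beta$ is the bias of ETO, and $\sigma_a^2$ is the worst-direction variance of method $a$ in the geometry of the regret.

**Notation.** We always write $r=\sqrt{2u}$, $b=\sqrt{2\delta}$ and $\rho=\sqrt{2f}$. Gradients are columns, $|\cdot|$ is the Euclidean norm, and $Z^a\sim N(0,\Sigma^a)$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $q,\mu,L$ and, where it appears, the gap $\gamma$. Subscripts such as $C_\varepsilon$ show further dependence. No constant depends on $n$, $u$ or $\delta$.

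**Table 1.** The comparison for $\sigma_E<\sigma_I$ and $nu$ above a constant.

| Conditions | IEO is favored | ETO is favored | Additive error |
|---|---|---|---|
| Assumption 1 | $u\le(1-\varepsilon)\Gamma\delta$ | $u\ge(1+\varepsilon)\Gamma\delta$ | $C_\varepsilon n^{-8}u^{-9/2}$ |
| Assumptions 1–2, $\delta\le\delta_0$, $u\le u_0$ | $u\le u_c-C\frac{\log(2+n\delta)}n$ | $u\ge u_c+C\frac{\log(2+n\delta)}n$ | none |

## 3 ADDITIVE BOUNDS

We first record what normal approximation gives. It covers the range $u=O(1/n)$, which our later theorems leave out.

**Proposition 1.** *Under Assumption 1, for all $n\ge1$ and $u>0$,*
$$\Big|T^a(u)-\mathbb P\big(|\sqrt n\,\theta^a+Z^a|^2\ge2nu\big)\Big|\le \frac{C(1+n\min\{u,\delta\})}{\sqrt n}.$$

If $nu$ or $n\delta$ is bounded, the error is $O(n^{-1/2})$. The errors in ELLZ's Theorem 5 are of order $n^{-1/2}\log^{3/2}n$ for $q\ge2$ and $n^{-1/4}\log^{3/4}n$ for $q=1$.

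That theorem bounds $\mathcal D$ above by these errors when $u>(1+\tau_6/\tau_1)\delta$. Here $\tau_6$ is the top eigenvalue of ETO's second-order regret matrix, and $\tau_1$ is the smallest gap between corresponding eigenvalues for IEO and ETO. The following example shows that such a bound can hide the true sign.

**Example 1.** Let $z=(z',z'')\in\mathbb R^q\times\mathbb R^q$, $P_\theta=N((\theta,\theta),\mathrm{Id})$ and $\mathsf c(w,z)=|w-z'|^2/2$. Let $\Theta$ be the closed unit ball, and let $P=N((0,2\beta),\mathrm{Id})$ with $0<|\beta|\le1/10$.

Then $f(\theta)=|\theta|^2/2$. Before projection onto $\Theta$, the IEO and ETO estimators are $N(0,\mathrm{Id}/n)$ and $N(\beta,\mathrm{Id}/(2n))$. For $0<r<1$,
$$-\tfrac1n\log T^I(u)\to r^2/2,\qquad -\tfrac1n\log T^E(u)\to(r-|\beta|)_+^2 .$$
The threshold of ELLZ equals $2\delta$. However, $T^E/T^I$ grows exponentially in $n$ for every $0<u<(6+4\sqrt2)\delta\approx11.66\,\delta$.

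## 4 DISSECTED COMPARISON

We first locate the crossover for the Gaussian approximation. We then bound each true tail from both sides and compare the two.

### 4.1 Regret Exponents

Define
$$d_a(r)=\min\{|(\Sigma^a)^{-1/2}h|:\ |\theta^a+h|\ge r\}.$$
In particular, $d_I(r)=r/\sigma_I$. When $\sigma_E<\sigma_I$, let $e=\beta/|\beta|$ (any unit vector if $\beta=0$) and put
$$\Gamma=\inf_{\sigma_E^2<\lambda<\sigma_I^2}\ \frac{\sigma_I^2\,\lambda\; e^\top(\lambda\,\mathrm{Id}-\Sigma^E)^{-1}e}{\sigma_I^2-\lambda}.$$

**Lemma 1.** *Each $d_a$ is nondecreasing and $C$-Lipschitz, and $d_a(r)\le r/\sigma_a$. If $\sigma_E<\sigma_I$, then $d_E-d_I$ increases on $[|\beta|,\infty)$ with slope at least $1/\sigma_E-1/\sigma_I$, and it vanishes at $r_G=\sqrt\Gamma\,|\beta|$. Moreover,*
$$\frac{\sigma_I^2}{\sigma_I^2-\sigma_E^2}\le\Gamma\le\frac{\sigma_I^2}{(\sigma_I-\sigma_E)^2},$$
*with equality on the right when $e$ is a top eigenvector of $\Sigma^E$.*

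At a fixed threshold, the true exponents differ from the Gaussian ones. Under Assumption 2 they are given by
$$\mathcal I^a(\theta)=-\inf_{\lambda\in\mathbb R^q}\log\mathbb E_Pe^{\lambda^\top\nabla m^a(\theta,z)},$$
$$J^a(u)=\min\{\mathcal I^a(\theta):f(\theta)\ge u,\ |\theta-\theta^a|\le\nu_0\},$$
where $\nu_0$ is the small constant of Lemma 3 in Appendix B.

### 4.2 Finite-Sample Bounds

**Proposition 2 (Finite moments).** *Under Assumption 1, for each $\eta\in(0,1)$ there are $r_\eta,C_\eta>0$ such that, if $r\le r_\eta$ and $nr^2\ge C_\eta$,*
$$e^{-nd_a(r)^2/2-\eta nr^2}-\frac{C_\eta}{n^8r^9}\le T^a(u)\le e^{-nd_a(r)^2/2+\eta nr^2}+\frac{C_\eta}{n^8r^9}.$$
*Also, $\mathbb P(|\hat\theta^a-\theta^a|\ge s)\le C_sn^{-8}$ for each $s>0$.*

**Proposition 3 (Exponential moment).** *Under Assumptions 1 and 2, there is a constant $u_0>0$ such that, if $\delta\le u_0$ and $2/n\le u\le u_0$,*
$$(nu)^{-C}e^{-nJ^a(u)}\le T^a(u)\le(nu)^{C}e^{-nJ^a(u)}.$$

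The prefactors are powers of $nu$ rather than of $n$. This lets one estimate cover everything from the central limit scale to the large deviation scale.

### 4.3 Comparisons on Finite-Sample Regret

Our first comparison places no upper limit on $\delta$ or $u$.

**Theorem 1 (Sharp threshold).** *Suppose Assumption 1 holds and $|\sigma_I-\sigma_E|\ge\gamma>0$. Fix $\varepsilon\in(0,1)$. The following hold for all $n\ge1$ and $u\ge C_\varepsilon/n$.*

*Case 1: either $\sigma_E>\sigma_I$, or $\sigma_E<\sigma_I$ and $u\le(1-\varepsilon)\Gamma\delta$. Then*
$$T^I(u)\le e^{-c_\varepsilon nu}\,T^E(u)+C_\varepsilon n^{-8}u^{-9/2}.$$

*Case 2: $\sigma_E<\sigma_I$ and $u\ge(1+\varepsilon)\Gamma\delta$. Then*
$$T^E(u)\le e^{-c_\varepsilon nu}\,T^I(u)+C_\varepsilon n^{-8}u^{-9/2}.$$

*If in addition $nu\le c_\varepsilon\log n$, then $\mathcal D(u)>0$ in Case 1 and $\mathcal D(u)<0$ in Case 2.*

Compared with ELLZ's Theorems 4 and 5:

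1. The remainder is $O(n^{-7/2})$ throughout the stated range, and $O(n^{-8})$ at fixed thresholds.
2. The two cases meet at $\Gamma\delta$, so the constant $\Gamma$ cannot be moved in either direction.
3. Only the top eigenvalues need to be separated. We have $\sigma_I^2-\sigma_E^2\ge\tau_1-O(\sqrt\delta)$, but $\tau_1$ may be zero or negative. We need no nondegeneracy of the gradient or Hessian of $f$ at $\theta^E$.

The next theorem removes both the remainder and the factors $1\pm\varepsilon$.

**Theorem 2 (Exact crossover).** *Suppose Assumptions 1 and 2 hold and $|\sigma_I-\sigma_E|\ge\gamma>0$. There are constants $\delta_0,u_0>0$ such that, for $\delta\le\delta_0$, all $n$, and $C/n\le u\le u_0$, both tails are positive and the following hold.*

*Case 1: $\sigma_E>\sigma_I$. Then $T^I(u)\le e^{-cnu}T^E(u)$.*

*Case 2: $\sigma_E<\sigma_I$. The equation $J^E=J^I$ has a unique root $u_c$ in $[\delta,u_0]$, and*
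$$u_c=\Gamma\delta+O(\delta^{3/2}).$$
*With $\Delta_n=C\log(2+n\delta)/n$,*
$$T^I(u)\le e^{-cn\min\{u,\,u_c-u\}}\,T^E(u)\quad\text{if }u\le u_c-\Delta_n,$$
$$T^E(u)\le e^{-cn(u-u_c)}\,T^I(u)\quad\text{if }u\ge u_c+\Delta_n.$$

For $\delta=0$, Case 2 gives $T^E(u)\le e^{-cnu}T^I(u)$ on all of $[C/n,u_0]$. This is a finite-sample tail version, with no error term, of the dominance theorem of Elmachtoub et al. (2023). For $\delta\asymp1/n$, the theorem orders the tails in the balanced regime of Lan et al. (2025).

The remainder, the window and the upper limit on $u$ are all needed.

**Proposition 4 (Sharpness).**

1. *For all large $n$ and $4(\log n)/n\le u\le1/2$, there is an instance with $\delta=0$ and $\sigma_I-\sigma_E\ge1/4$ for which $\mathcal D(u)\ge cn^{-8}u^{-9/2}$. It satisfies Assumption 1 with absolute constants.*
2. *In Example 1 with $q=2$, we have $\mathcal D(u)<0$ at $u=u_c-c\log(n\delta)/n$ whenever $n\delta\ge C$.*
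3. *There is a well-specified instance satisfying Assumptions 1 and 2, with $\sigma_E<\sigma_I$, for which $T^E(u)/T^I(u)$ grows exponentially in $n$ at some fixed $u$.*

Part 1 also shows that the moment conditions of ELLZ cannot determine the sign of $\mathcal D$ beyond $nu\asymp\log n$. The reversal in part 3 does not occur in the following class of models.

**Theorem 3 (Exponential families).** *Let $p_\theta(z)=\exp(\theta^\top t(z)-\psi(\theta))$ be a minimal exponential family. Let $\Theta$ be compact, convex and contained in the interior of the natural parameter space. Suppose that for each interior $\theta$, taking $P=P_\theta$ gives Assumption 1 (with constants depending on $\theta$) and makes $\Sigma^I-\Sigma^E$ positive definite.*

*Fix an interior $\theta_0$, and let $f_0$ be the function $f$ for $P=P_{\theta_0}$. Suppose $f_0$ has no interior local maximum, and let $0<u_1<u_2<\min_{\partial\Theta}f_0$. Then there are $\varepsilon,\kappa,n_0>0$ such that every $P$ with $|\log(dP/dP_{\theta_0})|\le\varepsilon$ satisfies*
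$$T^E(u)\le e^{-\kappa n}T^I(u)\qquad\text{for all }n\ge n_0,\ u\in[u_1,u_2].$$

Taking $u_1\le u_0$ continues the advantage of ETO in Theorem 2 up to $u_2$.

## 5 Conclusions and Discussions

The ordering of the regret tails is governed by the bias of ETO and the two covariance matrices. When ETO has the smaller worst-direction variance, IEO is safer below a crossover proportional to $\delta$, and ETO is safer above it. At the crossover, the common exponent is $\Gamma\delta/\sigma_I^2+O(\delta^{3/2})$. Roughly, a user concerned with failure probability $\alpha$ benefits from ETO when $\log(1/\alpha)>n\Gamma\delta/\sigma_I^2$.

We have not tracked the dependence on $q$, which ELLZ do. Our comparison theorems also exclude the tie $\sigma_E=\sigma_I$, although Propositions 1–3 hold there.

# Supplementary Materials

## A Further Details and Proofs for Section 3

The envelopes in Assumption 1 justify differentiating twice under the expectation. They give $2\mu\,\mathrm{Id}\le V^a\le C\,\mathrm{Id}$ and $c\,\mathrm{Id}\le\Sigma^a\le C\,\mathrm{Id}$. They also give $f(\theta)=|\theta|^2/2+O(|\theta|^3)$ and $\nabla f(\theta)=\theta+O(|\theta|^2)$. Together with quadratic growth, this yields on $\Theta\setminus\{0\}$
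$$c|\theta|\le\rho(\theta)\le C|\theta|,\qquad \rho(\theta)=|\theta|+O(|\theta|^2),\qquad\nabla\rho(\theta)=\frac\theta{|\theta|}+O(|\theta|).\tag{1}$$
In particular, $\rho$ is $C$-Lipschitz, $b=|\beta|+O(b^2)$, and for $\theta\in\Theta$,
$$|\theta|\ge r+Cr^2\ \Rightarrow\ \rho(\theta)\ge r\ \Rightarrow\ |\theta|\ge r-Cr^2.\tag{2}$$

We use three facts from Shao and Zhang (2022, Theorem 3.1 and displays (4.2)–(4.3) of the arXiv version). Each holds uniformly over convex sets $A$.

- Under Assumption 1, $|\mathbb P(\sqrt n(\hat\theta^a-\theta^a)\in A)-\mathbb P(Z^a\in A)|\le C/\sqrt n$.
- The same normal approximation bound holds for standardized i.i.d. sums with third moment at most $C$.
- The probability that $Z^a$ lies within distance $s$ of $\partial A$ is at most $Cs$.

**Proof of Proposition 1.** Choose a constant $r_1$ such that $Cr_1\le1/2$ in (2), and first let $r\le r_1$. Put $x=\sqrt n\,r$. By (2) and the first fact applied to balls, the error is at most
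$$C/\sqrt n+\mathbb P\Big(\big||\sqrt n\theta^a+Z^a|-x\big|\le Cx^2/\sqrt n\Big).$$

If $r<4|\theta^a|$, then $u\le C\min\{u,\delta\}$, and the third fact gives the claim. If $r\ge4|\theta^a|$, the shell has volume at most $Cx^{q+1}/\sqrt n$ and lies where $|Z^a|\ge x/4$. Its probability is then at most $Cx^{q+1}e^{-cx^2}/\sqrt n\le C/\sqrt n$.

Now let $r>r_1$. If $4|\theta^a|>r_1$, then $\min\{u,\delta\}\ge c$ and the claim is trivial. Otherwise both probabilities are at most their values at $r_1$, which are $O(n^{-1/2})$ by the previous case. ∎

## B Further Details and Proofs in Section 4

### B.1 Supporting Results

When treating one method, we drop $a$ except in $\theta^a$. Write $P_n$ for the empirical mean, and set
$$g=\nabla m,\qquad\bar g=P_ng(\theta^a,\cdot),\qquad \bar h=-V^{-1}\bar g,\qquad\hat h=\hat\theta-\theta^a.$$
Note that $g(\theta^a,z)$ is centered and bounded in norm by $K_1(z)$.

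We use Bernstein's inequality and the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 4 of the arXiv version). Let $\xi_i\in\mathbb R^q$ be i.i.d. and centered, with identity covariance and $\mathbb E|\xi_i|^9\le C$. Then for $s,\zeta>0$, their mean satisfies
$$\mathbb P\big(|\bar\xi|\ge s+2\sqrt{q/n}\big)\le e^{-ns^2/(2+\zeta)}+C_\zeta n^{-8}s^{-9}.\tag{3}$$

**Lemma 2 (Uniform expansion).** *Let*
$$e_n(h)=(M_n-M)(\theta^a+h)-(M_n-M)(\theta^a)-\bar g^\top h,$$
*and fix $\zeta>0$. Under Assumption 1, with probability at least $1-C_\zeta n^{-8}$,*
$$|e_n(h)|\le\zeta|h|^2+\frac{14|h|}n\max_iK_1(z_i)\quad\text{for all }h\in\Theta-\theta^a.$$
*If Assumption 2 also holds, then $|e_n(h)|\le\zeta|h|^2$ for all such $h$ with probability at least $1-C_\zeta e^{-c_\zeta n}$.*

*Proof.* For $h\neq0$, put
$$\phi_h(z)=\frac{m(\theta^a+h,z)-m(\theta^a,z)-g(\theta^a,z)^\top h}{|h|^2}.$$
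Then $e_n(h)=|h|^2(P_n-P)\phi_h$ and $|\phi_h|\le\min\{CK_2,2K_1/|h|\}$.

For $|h|\le s$, the function $\phi_h$ is within $sK_2$ of $\frac12v^\top\nabla^2m(\theta^a,\cdot)v$, where $v=h/|h|$. The latter is $K_2$-Lipschitz in $v$. On $|h|\ge s$, the map $h\mapsto\phi_h$ is $C_sK_2$-Lipschitz. Hence, for every $s>0$, there are at most $C_s$ points $h_j$ such that each $\phi_h$ is pointwise within $sK_2$ of some $\phi_{h_j}$. Take $s=c\zeta$.

Under Assumption 2, Bernstein's inequality for $K_2$ and these $\phi_{h_j}$ proves the second claim.

Under Assumption 1 alone, multiply these functions by $\chi=\mathbf 1\{K_2\le\sqrt n\}$. The products have variance at most $C$ and are bounded by $C\sqrt n$. Bernstein's inequality gives $\sup_h|(P_n-P)(\phi_h\chi)|\le\zeta/2$ outside an event of probability $C_\zeta e^{-c_\zeta\sqrt n}$. The truncation bias satisfies $|P\phi_h(1-\chi)|\le Cn^{-3/2}$.

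Since $P(K_2>\sqrt n)\le Cn^{-2}$, the probability that at least eight observations have $\chi=0$ is at most $(n\cdot Cn^{-2})^8$. Otherwise there are at most seven such observations, each contributing at most $2K_1(z_i)|h|/n$ to $|e_n(h)|$. Small $n$ is absorbed in $C_\zeta$. ∎

**Lemma 3 (Local rate function).** *Under Assumptions 1 and 2, there is a constant $\nu_0>0$ with the following property. For $\theta=\theta^a+h$ with $|h|\le\nu_0$, the infimum defining $\mathcal I(\theta)$ is attained at a point $\lambda(\theta)=O(|h|)$. Under the law*
$$dQ_\theta=e^{\lambda(\theta)^\top g(\theta,z)+\mathcal I(\theta)}dP,$$
*the vector $g(\theta,z)$ is centered, has covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$, and has third moment at most $C$. The function $\iota=\sqrt{2\mathcal I}$ is $C$-Lipschitz on this ball, $\iota(\theta^a)=0$, and for unit vectors $v$,*
$$\frac{d}{d\tau}\iota(\theta^a+\tau v)=|\Sigma^{-1/2}v|+O(\tau)\ge c\qquad(0<\tau\le\nu_0).\tag{4}$$

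*Proof.* Let $\Lambda(\theta,\lambda)=\log\mathbb Ee^{\lambda^\top g(\theta,z)}$. Both $|g|$ and $\|\nabla^2m\|$ are at most $C(K_1+K_2)$. For $|\lambda|\le c$ we may therefore differentiate under the expectation, and $\nabla_\lambda\Lambda$ is jointly $C^1$. Moreover,
$$\nabla_\lambda\Lambda(\theta,0)=Vh+O(|h|^2),\qquad\nabla^2_\lambda\Lambda(\theta,\lambda)=W+O(|h|+|\lambda|).$$

For small $h$, strong convexity gives an interior minimizer
$$\lambda(\theta)=-W^{-1}Vh+O(|h|^2).$$
It is global by convexity and $C^1$ by the implicit function theorem. The claims about $Q_\theta$ follow.

Differentiating the minimum value gives
$$\nabla\mathcal I(\theta)=-\mathbb E_{Q_\theta}[\nabla^2m(\theta,z)]\lambda(\theta)=-(V+O(|h|))\lambda(\theta)=\Sigma^{-1}h+O(|h|^2).$$
As $\mathcal I(\theta^a)=0$, we get $\iota(\theta)=|\Sigma^{-1/2}h|(1+O(|h|))$. The remaining claims follow from $\nabla\iota=\nabla\mathcal I/\iota$. ∎

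**Lemma 4 (Small balls).** *Let $U_k$ be the partial sums of centered i.i.d. vectors with covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$ and third moment at most $C$. Then*
$$\mathbb P(|U_n|\le s)\ge c(s^2/n)^C\qquad\text{for }C\le s\le\sqrt n.$$

*Proof.* By the Berry–Esseen bound for sums, there are constants $k_0\ge2$ and $p>0$ such that
$$\mathbb P(|x+U_k|\le\sqrt k/2)\ge p\qquad\text{for }k\ge k_0,\ |x|\le2\sqrt k.$$

Put $n_0=n$ and $n_{j+1}=\lfloor n_j/2\rfloor$. Stop at the first index $N$ with $n_N\le c's^2$. The constant $c'\le1/4$ is chosen so that Chebyshev's inequality gives $\mathbb P(|U_{n_N}|\le s/2)\ge1/2$. For $s\ge C$, every block length $n_j-n_{j+1}$ with $j<N$ is at least $k_0$.

Given the past and $|U_{n-n_j}|\le\sqrt{n_j}$, the display shows that $|U_{n-n_{j+1}}|\le\sqrt{n_{j+1}}$ with probability at least $p$. Since $\sqrt{n_N}\le s/2$, we obtain $\mathbb P(|U_n|\le s)\ge p^N/2$. Finally, $N\le C+\log_2(n/s^2)$. ∎

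### B.2 Proofs in Section 4.1

**Proof of Lemma 1.** The function $d_a(r)$ is the distance from $\theta^a$ to $\{|\theta|\ge r\}$ in a norm equivalent to the Euclidean one. It is therefore nondecreasing and Lipschitz. A top eigenvector $h$ of $\Sigma^a$ with $|h|=r$ and $h^\top\theta^a\ge0$ shows that $d_a(r)\le r/\sigma_a$.

Let $|\beta|\le r<r'$. Shrink a minimizer $h$ for $d_E(r')$ toward zero until $|\beta+h|=r$. This removes a Euclidean length of at least $r'-r$, so $d_E(r')-d_E(r)\ge(r'-r)/\sigma_E$. This proves the slope bound. Since $d_E(|\beta|)=0$, the function $d_E-d_I$ has exactly one zero in $[|\beta|,\infty)$.

Strong duality holds for a quadratic objective with one strictly feasible quadratic constraint (Boyd and Vandenberghe, 2004, Appendix B.1). For $s>0$, it gives
$$\max_{|y|\le s}|\beta+(\Sigma^E)^{1/2}y|^2=\inf_{\lambda>\sigma_E^2}\Big\{\lambda s^2+\lambda\beta^\top(\lambda\,\mathrm{Id}-\Sigma^E)^{-1}\beta\Big\}.$$
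We have $d_E(r)>r/\sigma_I$ exactly when this quantity, at $s=r/\sigma_I$, is less than $r^2$. Rearranging, this is equivalent to $r^2>\Gamma|\beta|^2$. So the zero is $r_G$.

The lower bound on $\Gamma$ follows from $\lambda(\lambda\,\mathrm{Id}-\Sigma^E)^{-1}\ge\mathrm{Id}$. For the upper bound, use $e^\top(\lambda\,\mathrm{Id}-\Sigma^E)^{-1}e\le1/(\lambda-\sigma_E^2)$, which is an equality for a top eigenvector. The resulting expression is minimized at $\lambda=\sigma_E\sigma_I$. ∎

The true exponents have the same geometry. Put $j_a(r)=\sqrt{2J^a(r^2/2)}$.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold, $r_0$ is sufficiently small, and $b\le r_0$. Then $j_a$ is continuous on $[0,r_0]$ and $j_a(r)=d_a(r)+O(r^2)$. For $b\le r<r'\le r_0$,*
$$j_E(r')-j_E(r)\ge(\sigma_E^{-1}-Cr_0)(r'-r),$$
$$j_I(r')-j_I(r)\le(\sigma_I^{-1}+Cr_0)(r'-r).$$
*The constants do not depend on $r_0$.*

*Proof.* If $r\le\rho(\theta^a)$, then $j_a(r)=0$, and (2) gives $d_a(r)=O(r^2)$.

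Otherwise $|\theta^a|\le Cr$. Points of norm $2r$ are feasible, so (4) shows that every minimizer lies within $Cr$ of $\theta^a$. In that region, $\iota(\theta^a+h)=|\Sigma^{-1/2}h|+O(r^2)$. Now (2) and the Lipschitz property of $d_a$ give $j_a=d_a+O(r^2)$.

By (1), moving a minimizer radially away from the origin increases $\rho$ at rate at least $1/2$. Since $\iota$ is Lipschitz, the nondecreasing function $j_a$ is Lipschitz.

For ETO, start from a minimizer for $r'$ and move toward $\beta$ until $\rho=r$. By (1), the distance traveled is at least $(r'-r)/(1+Cr_0)$. By (4), $\iota$ decreases at rate at least $\sigma_E^{-1}-Cr_0$ along the way. This proves the first inequality.

For IEO, let $r>0$ and let $\theta$ be a minimizer for $r$. Then $|\theta|\ge r-Cr^2$ and $|(\Sigma^I)^{-1/2}\theta|\le r/\sigma_I+Cr^2$. By (4), $\iota$ increases at rate at most $\sigma_I^{-1}+Cr_0$ along the ray through $\theta$. By (1), moving outward by at most $(1+Cr_0)(r'-r)$ reaches $\rho\ge r'$. This proves the second inequality, and the case $r=0$ follows by continuity. ∎

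### B.3 Proofs in Section 4.2

**Proof of Proposition 2.** Fix a small $\zeta<\mu/2$ and let $r\le\zeta\le1$. Let $G$ be the event that $|e_n(h)|\le\zeta|h|^2+\zeta r|h|$ for all $h$. Lemma 2 and Markov's inequality for $K_1^9$ give
$$\mathbb P(G^c)\le C_\zeta n^{-8}r^{-9}.$$
On $G$, the inequality $M_n(\hat\theta)\le M_n(\theta^a)$ and quadratic growth imply
$$|\hat h|\le C(|\bar h|+\zeta r).$$
Taking $r$ to be a small constant depending on $s$ and applying (3) proves the last assertion of the proposition.

*Linearization.* Put $\xi=-\Sigma^{-1/2}V^{-1}g(\theta^a,z)$, so that $\bar h=\Sigma^{1/2}\bar\xi$. On $G\cap\{|\bar\xi|\le2r/\sigma\}$, both $\bar h$ and $\hat h$ are $O(r)$, and $\theta^a+\bar h\in\Theta$. At each of these two values of $h$,
$$M_n(\theta^a+h)-M_n(\theta^a)=\tfrac12(h-\bar h)^\top V(h-\bar h)-\tfrac12\bar h^\top V\bar h+O(\zeta r^2).$$
Comparing the two values gives $|\hat h-\bar h|\le C\sqrt\zeta\,r$. By (2), with $\omega=C\sqrt\zeta\le1/3$, on this event
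$$|\theta^a+\bar h|\ge(1+\omega)r\ \Rightarrow\ \rho(\hat\theta)\ge r\ \Rightarrow\ |\theta^a+\bar h|\ge(1-\omega)r.\tag{5}$$

*Upper bound.* The bound is trivial if $d(r)^2\le2\eta r^2$, so assume otherwise. On $G$, the event $\rho(\hat\theta)\ge r$ implies $|\bar\xi|\ge d(r)-C\omega r$. This follows from (5) if $|\bar\xi|\le2r/\sigma$, and from $d(r)\le r/\sigma$ if not.

Apply (3) with $s=d(r)-C\omega r-2\sqrt{q/n}$. If $\zeta$ is small and $nr^2$ is large, both depending on $\eta$, then $s\ge c_\eta r$ and $s^2/(2+\zeta)\ge d(r)^2/2-\eta r^2$. This proves the upper bound.

*Lower bound.* Choose $y$ with $|y|=d((1+2\omega)r)$ and $|\theta^a+\Sigma^{1/2}y|\ge(1+2\omega)r$. By (5),
$$T(u)\ge\mathbb P(|\bar\xi-y|\le\omega r/\sigma)-\mathbb P(G^c).$$

Let $\tilde\xi$ be $\xi\mathbf 1\{|\xi|\le N\}$ minus its mean. Choose $N=N(\omega)$ so that $B=\mathbb E\xi\tilde\xi^\top$ satisfies $\|B^{-1}-\mathrm{Id}\|\le\omega$. Put $\lambda=B^{-1}y$ and $dQ=(1+\lambda^\top\tilde\xi)\,dP$. For $r$ small depending on $\omega$, this density lies in $[1/2,3/2]$.

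We have $\mathbb E_Q\xi=y$ and $\operatorname{var}_Q\xi\le2\,\mathrm{Id}$. Let $\ell=\log(dQ/dP)$. Since $\operatorname{var}_P\tilde\xi\le\mathrm{Id}$, Taylor expansion gives, for such small $r$,
$$\mathbb E_Q\ell\le|\lambda|^2/2+C_\omega r^3\le d(r)^2/2+C\omega r^2,\qquad\mathbb E_Q\ell^2\le Cr^2.$$

Let $nr^2\ge C_\omega$. By Chebyshev's inequality, with $Q^n$-probability at least $1/2$ we have both $|\bar\xi-y|\le\omega r/\sigma$ and $P_n\ell\le\mathbb E_Q\ell+\omega r^2$. Changing measure,
$$\mathbb P(|\bar\xi-y|\le\omega r/\sigma)\ge\tfrac12e^{-nd(r)^2/2-C\omega nr^2}.$$
Taking $\omega$ small and $nr^2$ large finishes the proof. ∎

**Proof of Proposition 3.** Put $r_0=\sqrt{2u_0}$. The constants below do not change when $r_0$ is decreased. Lemma 5 gives $J(u)\le C_1r^2$.

Let $\nu_1\le\nu_0$ be a small constant. Let $G$ be the event on which $|e_n(h)|\le\mu|h|^2/2$ for all $h$, and
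$$P_nK_2\le C,\qquad\|\nabla^2M_n(\theta^a)-V\|\le\mu/2,\qquad|\bar g|\le\mu\nu_1/4.$$
By Lemma 2 and Bernstein's inequality, $\mathbb P(G^c)\le Ce^{-c_1n}$.

On $G$, we have $|\hat h|\le2|\bar g|/\mu\le\nu_1/2$. Also $\mu\,\mathrm{Id}\le\nabla^2M_n\le C\,\mathrm{Id}$ on the ball $|\theta-\theta^a|\le\nu_1$. Thus $\nabla M_n(\hat\theta)=0$, and throughout that ball
$$\mu|\hat\theta-\theta|\le|\nabla M_n(\theta)|\le C|\hat\theta-\theta|.\tag{6}$$

*Upper bound.* For a large constant $A$ and small $r_0$, Bernstein's inequality gives
$$\mathbb P(2|\bar g|/\mu>Ar)\le2qe^{-C_1nr^2}\le2qe^{-nJ(u)}.$$
The set $F=\{\theta:\rho(\theta)\ge r,\ |\theta-\theta^a|\le Ar\}$ has a $1/(nr)$-net contained in $F$ with at most $(1+2Anr^2)^q$ points.

If $G$ occurs and $\hat\theta\in F$, then by (6) some net point $\theta$ has $|n\nabla M_n(\theta)|\le C/r$. Since $|\lambda(\theta)|\le Cr$, this implies $n\lambda(\theta)^\top\nabla M_n(\theta)\ge-C$. For a fixed net point, Markov's inequality bounds the probability of this last event by
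$$e^{C-n\mathcal I(\theta)}\le e^{C-nJ(u)}.$$
Sum over the net, and note that $\mathbb P(G^c)\le Ce^{-nJ(u)}$ for small $r_0$.

*Lower bound.* Take a minimizer for $J(u)$ and move it radially away from the origin by $1/(nr)\le r$. By (1) and Lemma 3, the resulting point $\theta$ satisfies
$$|\theta-\theta^a|\le Cr,\qquad\rho(\theta)\ge r+\frac1{2nr},\qquad n\mathcal I(\theta)\le\frac n2\Big(j(r)+\frac C{nr}\Big)^2\le nJ(u)+C.$$

Let $U_n=n\nabla M_n(\theta)$ and $s=c_2/r$, where $c_2$ is a small constant. By (6) and the Lipschitz property of $\rho$, the event $G\cap\{|U_n|\le s\}$ implies $\rho(\hat\theta)\ge r$.

For small $r_0$ we have $C\le s\le\sqrt n$, so Lemma 4 applies under $Q_\theta$. Since $|\lambda(\theta)|s\le C$,
$$\mathbb P(|U_n|\le s)=e^{-n\mathcal I(\theta)}\,\mathbb E_{Q_\theta^n}\big[e^{-\lambda(\theta)^\top U_n};|U_n|\le s\big]\ge(nu)^{-C}e^{-nJ(u)}.$$
The right side is at least $e^{-Cnu}$, while $\mathbb P(G^c)\le Ce^{-(c_1/u_0)nu}$. As $nu\ge2$, subtracting $\mathbb P(G^c)$ loses at most a factor of two when $u_0$ is small. ∎

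### B.4 Proofs in Section 4.3

**Proof of Theorem 1.** First let $r\le r_\varepsilon$, a small constant. We claim that $d_I-d_E\ge c_\varepsilon r$ in Case 1 and $d_E-d_I\ge c_\varepsilon r$ in Case 2. Each subcase follows from Lemma 1.

- If $\sigma_E>\sigma_I$, use $d_E(r)\le r/\sigma_E$.
- In Case 1 with $r\le|\beta|$, use $d_E(r)=0$.
- In the rest of Case 1, (1) gives $b\le(1+Cr)|\beta|$. Hence $|\beta|<r\le(1-\varepsilon/4)r_G$, and the slope bound applies.
- In Case 2, $b\le r$, so $|\beta|\le(1+Cr)b$. Hence $r\ge(1+\varepsilon/4)r_G$, and the slope bound applies again.

Thus $d_E^2$ and $d_I^2$ differ by at least $c_\varepsilon r^2$ in the required direction. Apply Proposition 2 with $\eta$ small compared with $c_\varepsilon$, decreasing $r_\varepsilon$ if necessary. Its upper bound for one method and lower bound for the other give the stated inequalities.

Now let $r>r_\varepsilon$. We may assume $u\le\sup f\le C$, since otherwise both tails vanish. In Case 1, $\rho(\hat\theta^I)\ge r$ forces $|\hat\theta^I|\ge c_\varepsilon$. In Case 2, $b\le r/\sqrt{1+\varepsilon}$, so $\rho(\hat\theta^E)\ge r$ forces $|\hat\theta^E-\beta|\ge c_\varepsilon$. By Proposition 2, the tail on the left of each claimed inequality is at most $C_\varepsilon n^{-8}$, which suffices.

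Finally, suppose $C_\varepsilon\le nu\le c_\varepsilon\log n$ with $c_\varepsilon$ small. Then $n$ is large and $r$ is small. Proposition 2 shows that both tails are at least $1/n$, whereas the remainder is at most $C_\varepsilon n^{-7/2}$. This gives the strict signs. ∎

**Proof of Theorem 2.** Proposition 3 gives
$$\log\frac{T^E(u)}{T^I(u)}=-n\big(J^E(u)-J^I(u)\big)+O(\log(nu)).\tag{7}$$
In Case 1, Lemmas 1 and 5 give $j_I-j_E\ge cr$ for small $r_0$. Hence $J^I-J^E\ge cu$, and (7) proves the claim for $nu\ge C$.

In Case 2, Lemma 5 shows that $j_E-j_I$ is continuous and increases with slope at least $c$ on $[b,r_0]$. It is nonpositive at $b$. Since $1+c\le\Gamma\le C$, we have $r_G\in[b,r_0/2]$ for small $\delta_0$. At $r_G$, the value of $j_E-j_I$ is $O(b^2)$. There is therefore a unique zero $r_c\in[b,r_0]$, and
$$r_c=r_G+O(b^2)=\sqrt\Gamma\,b+O(b^2).$$
This gives the claims about $u_c=r_c^2/2$.

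Now use $J^E-J^I=\frac12(j_E-j_I)(j_E+j_I)$, together with $j_I\ge cr$ and $r_c\le Cb$. Recalling that $J^E=0$ for $u\le\delta$, we get
$$J^E-J^I\ge c(u-u_c)\quad(u\ge u_c),$$
$$J^I-J^E\ge c\min\{u,u_c-u\}\quad(u\le u_c).$$

It remains to absorb the logarithm in (7). Since $u_c\le C\delta$,
$$\log(nu)\le\log(2+n|u-u_c|)+C\log(2+n\delta).$$
When $|u-u_c|\ge\Delta_n$, this is an arbitrarily small multiple of $n|u-u_c|$ if the constant in $\Delta_n$ is large enough. Likewise, $\log(nu)$ is an arbitrarily small multiple of $nu$ when $nu\ge C$. ∎

**Proof of Proposition 4.**

*Part 1.* Use the model and cost of Example 1 with $q=1$. Let $z'=N_1$ and $z''=N_2+X$, where $N_1,N_2$ are standard normal and all three variables are independent. Let $X$ equal each of $\pm2nr$ with probability $(nr)^{-9}/2$, and zero otherwise.

Then $\mathbb E|X|^9=2^9$, so Assumption 1 holds with absolute constants. Also $\delta=0$, $\sigma_I^2=1$ and $\sigma_E^2=1/2+(nr)^{-7}$. Lévy's inequality for independent symmetric summands gives
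$$T^E(u)=\mathbb P\Big(\Big|\sum_i(z_i'+z_i'')\Big|\ge2nr\Big)\ge\tfrac12\mathbb P\big(\max_i|X_i|\ge2nr\big)\ge\tfrac14n(nr)^{-9}.$$
On the other hand, $T^I(u)\le2e^{-nu}$. This is $o(n^{-8}u^{-9/2})$ uniformly over $nu\ge4\log n$.

*Part 2.* Here $J^I=u$, $J^E=(r-|\beta|)_+^2$, and $T^I(u)=e^{-nu}$ for $r<1$. Put $x=\sqrt{2n}|\beta|$. Before projection, the density of $\sqrt{2n}|\hat\theta^E|$ at $y$ is
$$\frac{y}{2\pi}e^{-(y-x)^2/2}\int_{-\pi}^{\pi}e^{-xy(1-\cos\varphi)}d\varphi\le C\sqrt{y/x}\,e^{-(y-x)^2/2}.$$
For $y\ge2x$ we have $\sqrt{y/x}\le2(y-x)/x$. Integrating gives $T^E(u)\le C(n\delta)^{-1/2}e^{-nJ^E(u)}$ for $4\delta\le u\le u_c$. On this interval $J^I-J^E\le C(u_c-u)$, so
$$T^E(u)/T^I(u)\le C(n\delta)^{-1/2}e^{Cn(u_c-u)}.$$
This is less than one at the stated threshold if $c$ is small and $n\delta$ is large.

*Part 3.* Take the standard logistic location family on a compact interval containing $[-r-1,r+1]$. Let $P=P_0$ and $\mathsf c(w,z)=(w-z)^2/2$. Both assumptions hold, $f(\theta)=\theta^2/2$, and $\sigma_E^2=3<\pi^2/3=\sigma_I^2$.

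IEO is the projected sample mean. Since $\mathbb Ee^{3z/4}<4$, Chernoff's bound gives $T^I(u)\le2\cdot4^ne^{-3nr/4}$.

The log likelihood is concave, and its derivative at $r$ is $\sum_i\tanh((z_i-r)/2)$. As $\tanh1>1/2$, this derivative is positive if the first $\lceil2n/3\rceil$ observations exceed $r+2$. Hence $T^E(u)\ge e^{-(r+3)\lceil2n/3\rceil}$. Since $2/3<3/4$, any sufficiently large fixed $r$ proves the claim. ∎

**Proof of Theorem 3.** We use the natural coordinates of the family. Write $P_0=P_{\theta_0}$ and let $\mathbb P_0$ denote sampling from it. Put
$$k(\theta)=\mathrm{KL}(P_\theta\|P_0),\qquad k_u=\min\{k(\theta):f_0(\theta)\ge u\}.$$
Fix $u\in[u_1,u_2]$.

*Step 1: the ETO exponent.* This step is classical; see Kester and Kallenberg (1986). Let $\bar t=P_nt$. Optimality over the convex set $\Theta$ gives $(\hat\theta^E-\theta_0)^\top(\bar t-\nabla\psi(\hat\theta^E))\ge0$. Therefore
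$$k(\hat\theta^E)\le\max_{\theta\in\Theta}\{(\theta-\theta_0)^\top\bar t-\psi(\theta)+\psi(\theta_0)\}.$$
The right side is continuous in $\bar t$ and is at most the Cramér transform of $t$ under $P_0$. Cramér's upper bound for closed sets gives
$$\limsup_n\tfrac1n\log\mathbb P_0\big(f_0(\hat\theta^E)\ge u-\eta\big)\le-k_{u-\eta}.$$
By compactness, $k_{u-\eta}\to k_u$ as $\eta\downarrow0$.

*Step 2: linear independence.* Let $\theta$ attain $k_u$. Then $\theta\ne\theta_0$. Also $\theta$ is interior, because $k$ increases strictly along rays from $\theta_0$ and $f_0>u$ on $\partial\Theta$. Put $g=\nabla m^I(\theta,\cdot)$, $v=\theta-\theta_0$ and $\ell=\log(dP_\theta/dP_0)$. All moments in this step are under $P_\theta$.

By the definition of $w_\vartheta$, we have $\mathbb E_{P_\vartheta}\nabla m^I(\vartheta,z)=0$ at every interior $\vartheta$. We may differentiate this identity at $\theta$, since the envelopes are in $L^4(P_\theta)$ and the likelihood ratio is differentiable in $L^2(P_\theta)$. The result is $\operatorname{cov}(g,t)=-V^I$.

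If $\ell=v^\top t+\text{const}$ were an affine function of $g$, its variance would be
$$v^\top V^I(W^I)^{-1}V^Iv=v^\top(\Sigma^I)^{-1}v.$$
Its variance is in fact $v^\top(\Sigma^E)^{-1}v$, which is strictly larger. So $1,g_1,\dots,g_q,\ell$ are linearly independent. Their inner products with a bounded function can therefore be prescribed arbitrarily. Choose bounded centered functions $\phi$ (scalar) and $\chi$ (with values in $\mathbb R^q$) such that
$$\mathbb E\phi g=0,\qquad\mathbb E\phi\ell=-1,\qquad\mathbb Eg\chi^\top=\mathrm{Id}.$$

*Step 3: the IEO exponent is strictly smaller.* Define $dQ_{s,\alpha}=(1+s\phi+\alpha^\top\chi)\,dP_\theta$. Then
$$\mathrm{KL}(Q_{s,0}\|P_0)=k_u-s+O(s^2).$$
Since $\mathbb E\phi g=0$, the IEO criterion under $Q_{s,0}$ increases by at least $(\mu-Cs)|h|^2$ from $\theta$ to $\theta+h$. Fix $s>0$ so small that the divergence is below $k_u$ and $\mu-Cs>0$.

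For $\theta'$ near $\theta$, the linear equation $\mathbb E_{Q_{s,\alpha}}\nabla m^I(\theta',z)=0$ has a solution $\alpha$, which tends to zero as $\theta'\to\theta$. The corresponding criterion converges in $C^2(\Theta)$ to the criterion under $Q_{s,0}$. For $\theta'$ close enough, its global minimizers thus lie in a fixed ball around $\theta$ on which it is strictly convex. Hence $\theta'$ is its unique minimizer.

Because $\theta$ is not a local maximum of $f_0$, we can choose $\theta'$ so that $f_0(\theta')>u$ and $Q=Q_{s,\alpha}$ satisfies $\mathrm{KL}(Q\|P_0)<k_u$. Under $Q$, the uniform law of large numbers gives $\hat\theta^I\to\theta'$. Also $P_n\log(dQ/dP_0)\to\mathrm{KL}(Q\|P_0)$. Changing measure, for all small $\eta>0$,
$$\liminf_n\tfrac1n\log\mathbb P_0\big(f_0(\hat\theta^I)\ge u+\eta\big)\ge-\mathrm{KL}(Q\|P_0)>-k_u.$$

*Step 4: uniformity and misspecification.* By Steps 1 and 3, there is $\eta_u>0$ such that, for all large $n$,
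$$\mathbb P_0\big(f_0(\hat\theta^E)\ge u-\eta_u\big)\le e^{-n\eta_u}\,\mathbb P_0\big(f_0(\hat\theta^I)\ge u+\eta_u\big).$$
Cover $[u_1,u_2]$ by finitely many intervals $(u-\eta_u/2,u+\eta_u/2)$, and let $\eta$ be the smallest of their $\eta_u$.

If $|\log(dP/dP_0)|\le\varepsilon\le1$, then $\sup_\Theta|f-f_0|\le C\varepsilon$, and the probability of any sample event changes by a factor of at most $e^{n\varepsilon}$. When $C\varepsilon\le\eta/2$, it follows that $T^E\le e^{-n(\eta-2\varepsilon)}T^I$ throughout $[u_1,u_2]$ for all large $n$. Take also $\varepsilon\le\eta/4$, and set $\kappa=\eta/2$. ∎
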